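# The Full Potential of Synthetic Data: Optimal Learning from Fitted Gaussian Generators

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian generator fitted in high dimension gets the covariance wrong, and El Firdoussi et al. (2024) found that this distribution shift lowers the accuracy of a ridge classifier trained on its output. We ask whether the fault lies with the data or with the classifier.

We determine the exact best accuracy that any learner can reach from fresh real data together with synthetic data of any generation, and we give an explicit classifier that reaches it. The formula shows that the shift *strictly helps*: generators that use their empirical covariance produce more informative data than generators given the true one. We also prove a finite-sample identity by which a ridgeless classifier does as well on synthetic samples as on equally many real ones, however many generations have passed, provided it uses no more samples than the dimension or any earlier generation. Finally, we compute the optimal accuracy after complete model collapse. The main tool is a rotation symmetry in one extra dimension.

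## 1 Introduction

Models are increasingly trained on the output of other models, often without access to the data behind them. When this is repeated, estimation errors accumulate and the learned distribution degenerates (Shumailov et al., 2023; Alemohammad et al., 2024). One remedy is to verify synthetic labels before using them (Feng et al., 2024).

El Firdoussi et al. (2024) pointed out that correct labels are not enough in high dimension. Their generator samples from a Gaussian mixture with the empirical mean and covariance of $\hat n$ real points in $\mathbb R^p$. When $p/\hat n$ is not small, the synthetic covariance has a Marchenko–Pastur spectrum although the real one is the identity. They identify this feature noise as a second cause of lost accuracy.

That conclusion concerns one learner, ridge regression. It leaves open how much the synthetic sample actually knows about the real distribution. In particular: *would the data be more useful if the generator had the right covariance?*

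We show that they would be less useful. The wrong covariance leaves the total sampling error unchanged but spreads it unevenly over directions, and the synthetic sample reveals which directions are quiet. We quantify this exactly.

**Summary of contributions.**

- We find the optimal accuracy over all learners, linear or not, for any fixed number of generations and any proportional sample sizes (Theorem 4.2).
- We deduce that the covariance shift strictly raises this optimum (Corollary 4.3). For a rank-deficient generator it can also make label verification unnecessary (Corollary 4.4).
- We find the exact law of the interpolating classifiers after any number of generations, for an arbitrary real covariance (Theorem 4.5).
- We give the optimal accuracy after complete collapse in closed form, and a classifier that attains it uniformly in the number of generations (Theorem 4.6).

## 2 Related Work

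High-dimensional analyses of synthetic data mostly compute the risk of a prescribed estimator. Dohmatob et al. (2024) and Garg et al. (2025) treat regression with recursively generated labels. Rezaei et al. (2025) show that matching the real covariance is optimal for min-norm regression in several settings. Sheen & Zhou (2026) study verified regression, and Turgeman & Tirer (2026) characterize the consistency of pooled Gaussian estimates when real data keep arriving.

In statistical disclosure control, sampling from a fitted Gaussian is called plug-in synthesis. Klein & Sinha (2015) develop finite-sample inference for it, and Awan & Cai (2025) show that it loses efficiency. In fixed dimension, $m$ synthetic samples drawn from a fit to $\hat n$ real ones count as $(1/\hat n+1/m)^{-1}$ real samples. We prove that they count for strictly more in high dimension.

Our classifier is related to nonlinear shrinkage (Ledoit & Péché, 2011; Bun et al., 2016), whose Bayes optimality for matrix denoising is studied by Pourkamali et al. (2023). Eigenvector overlap formulas of that kind identify the best rule among spectral filters. The main work here is to show that no other rule does better. We use the classical embedding of a mean and a covariance into a matrix of size $p+1$ (Calvo & Oller, 1990). Random affine maps acting on affine subspaces, which underlie Theorem 4.5, are studied in general by Benoist & Bruère (2019).

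The closest work is El Firdoussi et al. (2024), whose model we adopt and iterate. We depart from it in two ways. They replace the fitted mean by the true one, whereas we keep its error, whose squared norm is asymptotically $p/\hat n$. They also allow the learner to hold the generator's training set. Such a learner could simulate the synthetic data itself, so we take its real samples to be fresh.

## 3 Theoretical Setup

**Real data.** A real pair has a uniform label $y=\pm1$ and features $x=y\mu+z$ with $z\sim\mathcal N(0,I_p)$. We write $r=\|\mu\|^2$. The *signed sample* $u=yx\sim\mathcal N(\mu,I_p)$ is independent of $y$.

**Generative model.** Generation 1 consists of $n_1$ real pairs. To the signed samples $u_1,\dots,u_{n_t}$ of generation $t$ one fits
$$\hat\mu_t=\frac1{n_t}\sum_i u_i,\qquad \hat C_t=\frac1{n_t}\sum_i(u_i-\hat\mu_t)(u_i-\hat\mu_t)^\top .$$

**Synthetic data.** Generation $t+1$ consists of $n_{t+1}$ pairs $(yu,y)$, with uniform $y$ and $u\sim\mathcal N(\hat\mu_t,\hat C_t)$ drawn independently. The model of El Firdoussi et al. has two generations, with $n_1=\hat n$ and $n_2=m$. Labels are correct except in Corollary 4.4.

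**Objective.** A learner receives generation $k$ and $n\ge0$ fresh real pairs, whose signed mean is $\bar u$. It may know $r$ and all sample sizes, and it may be randomized. It returns a classifier $\hat y:\mathbb R^p\to\{\pm1\}$. The accuracy $\mathrm{Acc}_\mu(\hat y)$ is the probability that $\hat y$ labels a new real pair correctly. For $\hat y(x)=\operatorname{sign}(w^\top x)$ it equals $\Phi(w^\top\mu/\|w\|)$, where $\Phi$ is the standard normal distribution function. Throughout,
$$S=\hat C_k,\qquad \delta=\hat\mu_k-\mu .$$

## 4 Main Results

**Assumption 4.1 (Growth Rate).** The numbers $k\ge1$ and $r>0$ are fixed. As $p\to\infty$, we have $p/n_t\to\eta_t\in(0,\infty)$ for each $t$, and $n/p\to\kappa\in[0,\infty)$.

The ratios $\eta_t$ may exceed 1, so the generators may be singular. The spectral law of $S$ converges to a compactly supported law $\sigma$, and the transform $\psi(z)=\int\frac{\lambda}{\lambda-z}\,\sigma(d\lambda)$ satisfies
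$$z\psi=(\psi-1)\prod_{t=1}^k(1-\eta_t\psi).\tag{1}$$
Let $\beta=\min(1,1/\eta_1,\dots,1/\eta_k)$, so that $\sigma(\{0\})=1-\beta$. Define
$$\omega(\lambda)=|\psi(\lambda+i0)|^2\quad(\lambda>0),\qquad \omega(0)=\beta,\qquad Q(x)=\frac{r^2(\kappa+x)}{1+r(\kappa+x)} .$$

### 4.1 Partially Synthetic: The Optimal Learner

**Theorem 4.2 (Optimal performance).** *Under Assumption 4.1, let*
$$q=\int Q(\omega(\lambda))\,\sigma(d\lambda).$$

*(i) For every $\mu$ with $\|\mu\|^2=r$, the accuracy of the linear classifier*
$$w=\Big[\Big(\frac1r+\frac np\Big)I_p+\omega(S)\Big]^{-1}\Big(\frac np\,\bar u+\omega(S)\hat\mu_k\Big)\tag{2}$$
*converges in probability to $\Phi(\sqrt q)$.*

*(ii) Let $\mu$ be uniform on the sphere of radius $\sqrt r$. For every sequence of learners and every $\epsilon_0>0$,*
$$\mathbb P\big(\mathrm{Acc}_\mu(\hat y)>\Phi(\sqrt q)+\epsilon_0\big)\to0 .$$

For $k=1$ all data are real, $\omega=1/\eta_1$ on the support of $\sigma$, and we recover the classical Bayes accuracy (see Lelarge & Miolane, 2019). In general, *along an eigenvector of $S$ with eigenvalue $\lambda$, the synthetic sample is worth $p\,\omega(\lambda)$ real samples*. The history enters only through the spectrum, and the order of the sample sizes is irrelevant.

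**Corollary 4.3 (Distribution shift helps).** *Let $k\ge2$ and $s=\sum_t\eta_t$. Then $\int\omega^{-1}d\sigma=s$ and*
$$Q(1/s)<q<Q\big(1/\max_t\eta_t\big).$$
*The left side is the optimal value when every generator uses the true covariance $I_p$ in place of $\hat C_t$. For $k=2$, at every $\lambda>0$ where $\sigma$ has positive density, $\omega$ is the only real root of*
$$\eta_1\eta_2\lambda\,\omega^2=(1-\eta_1\omega)(1-\eta_2\omega)(1-\eta_1\eta_2\omega).$$

The gain can be large. With the true covariance, $k$ generations of size $m$ are worth $m/k$ real samples in every direction. With the empirical covariance and $m<p$, they are worth all $m$ in a fraction $1-m/p$ of the directions.

We now add the label noise and verifier of Feng et al. and El Firdoussi et al. to the last generation. Each of its $m$ labels is flipped independently with probability $\varepsilon$. A pair is then passed to the learner with probability $\phi$ if its label is right, and $\rho$ if it is wrong. Let $\alpha=\phi(1-\varepsilon)+\rho\varepsilon>0$.

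**Corollary 4.4 (Label noise and verification).** *Let $k\ge2$, and compute $q$ with $\eta_k=\lim p/(\alpha m)$. Then the bound of Theorem 4.2(ii) holds. It is attained if $\rho\varepsilon=0$. It is also attained whenever*
$$N:=\min_{t<k}n_t\le p,\qquad \lim\alpha m/N>1,\qquad \rho\varepsilon<\phi(1-\varepsilon).$$

Take two generations with $\hat n\le p$ and $\lim m/\hat n>1$. A learner that keeps every sample then reaches the clean-label optimum for every $\varepsilon<1/2$. No verifier of this type can improve on it.

### 4.2 Fully Synthetic: Arbitrarily Many Generations

Here $n=0$, and $k$ may grow with $p$. Let $J=\min(p,n_1,\dots,n_k)$. For $j\le J$, let $H_j$ be the affine hull of the first $j$ signed samples of generation $k$, and let $v_j$ be its point closest to the origin.

A vector $w$ fits these $j$ labels exactly if and only if $w^\top u=1$ on $H_j$. So $H_j$ determines the minimum-norm interpolators for every norm. In particular, the ridge classifier with vanishing penalty is $v_j/\|v_j\|^2$.

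**Theorem 4.5 (Interpolation does not collapse).** *Let the real signed samples have law $\mathcal N(\mu,\Sigma)$, with any $\mu$ and any $\Sigma\succ0$. For all $p,k,n_1,\dots,n_k$ and $j\le J$, the hull $H_j$ has the law of the affine hull of $j$ independent draws from $\mathcal N(\mu,\Theta\Sigma)$, where $\Theta>0$ is a single random scalar with*
$$\mathbb E\,\Theta=1,\qquad \operatorname{Var}\Theta\le\frac1{j-1}\quad(j\ge2).$$
*If $p\to\infty$ with $p/j$ bounded, any property of $H_j$ that holds with probability tending to one for real samples does so for generation $k$, however $k$ grows.*

For $\Sigma=I_p$ and $j/p\to\theta\in(0,1)$, the ridgeless accuracy therefore tends to $\Phi\big(r\sqrt{(1-\theta)/(r+1/\theta)}\big)$ in every generation. By contrast, the classifier $\hat\mu_k$, which is optimal on real data, has limiting accuracy $\Phi(r/\sqrt{r+s})$. This falls to $1/2$ as $s$ grows.

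Averaging the ridgeless classifiers over $j$ turns out to be optimal after many generations. Return to $\Sigma=I_p$, take $\kappa=0$ in $Q$, and set
$$q_\infty(b)=\int_0^bQ(\theta^2)\,d\theta+(1-b)Q(b)=r-\sqrt r\arctan(b\sqrt r)-\frac{r(1-b)}{1+rb}.$$

**Theorem 4.6 (Optimal performance after collapse).**

*(i) Let $c_j=Q(j^2/p^2)/r$ for $0\le j<J$, let $c_J=Q(J/p)/r$, and let $w_\infty=\sum_{j=1}^J(c_j-c_{j-1})v_j$. For all $p,k,n_1,\dots,n_k$,*
$$\mathbb E\big|w_\infty^\top\mu-q_\infty(J/p)\big|+\mathbb E\big|\|w_\infty\|^2-q_\infty(J/p)\big|\le C_r\,p^{-1/2}.$$
*Hence, if $J/p\to b>0$, its accuracy tends to $\Phi(\sqrt{q_\infty(b)})$ in probability.*

*(ii) Let $(\eta_t)_{t\ge1}$ be positive and bounded with $\sum_t\eta_t=\infty$, and let $b=\min(1,\inf_t1/\eta_t)$. Then the value $q$ of Theorem 4.2 tends to $q_\infty(b)$ as $k\to\infty$. If $k\to\infty$ with $p$, and $p/n_t\to\eta_t$ for each $t$, then Theorem 4.2(ii) holds with $q_\infty(b)$.*

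When every generation has at least $p$ samples, the limit is $q_\infty(1)=\|\mu\|^2-\|\mu\|\arctan\|\mu\|$, whatever the sample sizes were. For weak signals this is $r^2/3+O(r^3)$, the value of $p/3$ real samples.

## 5 A Worked Example

We evaluate the formulas for $r=1$, $n=0$ and $n_t=p$. No simulation is involved.

For $k=2$, equation (1) reads $(\psi-1)^3=\lambda\psi$. On the support its roots are $\psi,\bar\psi$ and $x=1/\omega$. Thus $\lambda=(x-1)^3/x$ and $2\operatorname{Re}\psi=3-x$. The density of $\sigma$ is $\operatorname{Im}\psi/(\pi\lambda)$, so $x$ has density $\frac{2x+1}{2\pi x}\sqrt{(4-x)/x}$ on $(1,4)$. Integrating $1/(1+x)$ gives
$$q=\frac{\sqrt3+\sqrt5\arctan\sqrt{3/5}}{\pi}-\frac23\approx0.354 .$$

| Data | Optimal accuracy, true covariance | Optimal accuracy, empirical covariance |
|---|---|---|
| Real ($k=1$) | 76.0% | 76.0% |
| Synthetic ($k=2$) | 71.8% | 72.4% |
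| Collapsed ($k\to\infty$) | 50.0% | 67.8% |

## 6 Conclusion and Limitations

For fitted Gaussian generators, the covariance shift increases the accuracy available to a learner. The exact amount can be read from the synthetic spectrum, and a spectral filter attains it.

Our optimality results assume Gaussian real data with known covariance, taken to be the identity. Only Theorem 4.5 allows an unknown one. With noisy labels, outside the cases of Corollary 4.4, we prove only an upper bound. The label recovery in that corollary uses exact affine relations, and we make no claim about its running time. After many generations the informative eigenvalues are exponentially small in $s$, so Section 4.2 presumes data stored with matching precision.

# Appendix

## A Useful Lemmas

**Notation.** A matrix or vector is *standard* if its entries are independent $\mathcal N(0,1)$. We use three known facts about independent standard matrices whose dimensions are proportional to $p$.

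- **(F1)** After division by $\sqrt p$, their operator norms converge to constants, with all moments (Davidson & Szarek, 2001).
- **(F2)** After the same scaling, the normalized trace of any fixed product of these matrices and their transposes converges in $L^2$ to a constant. This is the usual consequence of Wick's formula.
- **(F3)** The spectral law of $S$ converges in probability to a compactly supported $\sigma$ satisfying (1) (Müller, 2002). Indeed, Silverstein (1995) gives $\psi_t(z)=\psi_{t-1}\big(z/(1-\eta_t\psi_t(z))\big)$ for successive generations, starting from $\psi_0(z)=1/(1-z)$.

**Lemma A.1 (Representation).** *Put $n_0=p+1$, $\hat\mu_0=\mu$ and $L_0=\Sigma^{1/2}$. There are independent standard $G_t\in\mathbb R^{(n_{t-1}-1)\times(n_t-1)}$ and $g_t\in\mathbb R^{n_{t-1}-1}$ such that*
$$\hat\mu_t=\hat\mu_{t-1}+\frac{L_{t-1}g_t}{\sqrt{n_t}},\qquad L_t=\frac{L_{t-1}G_t}{\sqrt{n_t}},\qquad \hat C_t=L_tL_t^\top .$$
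*The affine hull of generation $t$ is $\hat\mu_t+\operatorname{range}L_t$. The triple $\mathcal D=(\hat\mu_k,S,\bar u)$ is sufficient for $\mu$ in the learner's data.*

*Proof.* Write generation $t$ as $\hat\mu_{t-1}\mathbf 1^\top+L_{t-1}Y_t$ with $Y_t$ standard. Multiply $Y_t$ on the right by a fixed orthogonal matrix with last column $\mathbf 1/\sqrt{n_t}$, and call the result $(G_t,g_t)$. This gives the formulas.

The law of generation $k$ is invariant under right multiplication by orthogonal matrices fixing $\mathbf 1$. The orbits are indexed by $(\hat\mu_k,S)$, so given this pair the sample is uniform on its orbit. The fresh sample is independent and has sufficient statistic $\bar u$. ∎

**Lemma A.2 (Contiguity).** *Let $g\in\mathbb R^d$ be standard and $g'=\xi g+v$, where $|\xi-1|\le R/\sqrt d$ and $\|v\|\le R$. For large $d$, the likelihood ratio of either law with respect to the other has second moment at most $C_R$. Hence $\mathbb P(g'\in E)^2\le C_R\,\mathbb P(g\in E)$ for all $E$, and likewise with $g,g'$ exchanged.*

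*Proof.* For $g'$ with respect to $g$, the second moment is
$$\big(1-(1-\xi^2)^2\big)^{-d/2}\exp\big(\|v\|^2/(2-\xi^2)\big).$$
For the other direction, use the inverse affine map. Conclude by Cauchy–Schwarz. ∎

**Lemma A.3 (The transform $\psi$).** *The function $\Gamma(\theta)=\frac{1-\theta}{\theta}\prod_t(1-\eta_t\theta)$ is a decreasing bijection from $(0,\beta)$ to $(0,\infty)$, and $\psi(-\Gamma(\theta))=\theta$. The function $\psi$ extends to a bounded, continuous, nonvanishing function on the closed upper half-plane, with $\psi(0)=\beta$. The law $\sigma$ has mass $1-\beta$ at $0$ and density $\operatorname{Im}\psi(\lambda)/(\pi\lambda)$ on $(0,\infty)$.*

*Proof.* As $\gamma$ decreases from $\infty$ to $0$, $\psi(-\gamma)$ increases continuously from $0$ to $\sigma((0,\infty))$. By (1), $\gamma=\Gamma(\psi(-\gamma))$. So the endpoint is the first positive zero of $\Gamma$, which is $\beta$.

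Equation (1) is polynomial in $\psi$ with constant leading coefficient. Thus $\psi$ is bounded near each real point, and its cluster set there is finite and connected, hence a single point. Also $\psi\to0$ at infinity, and $\psi=0$ never solves (1). Stieltjes inversion gives the density. ∎

## B Affine Hulls: Proof of Theorem 4.5

We may take $n_k=j$. Define affine subspaces backwards by
$$\mathcal H_k=\frac{g_k}{\sqrt j}+\operatorname{range}G_k,\qquad \mathcal H_t=\frac{g_t+G_t\mathcal H_{t+1}}{\sqrt{n_t}}\subset\mathbb R^{n_{t-1}-1}.$$
By Lemma A.1, $H_j=\mu+\Sigma^{1/2}\mathcal H_1$. We claim that
$$\mathcal H_t\overset{d}{=}\sqrt{\Theta_t/j}\;g+\operatorname{range}G,\tag{3}$$
where $g$ and $G$ are standard, $G$ has $j-1$ columns, and $\Theta_t,g,G$ are independent. This holds for $t=k$ with $\Theta_k=1$.

Suppose it holds for $t+1$. Write $\mathcal H_{t+1}=v+V$, where $V$ is linear of dimension $j-1$ and $v\perp V$. Then $\|v\|^2\overset d=\Theta_{t+1}\chi^2_{n_t-j}/j$, with independent factors. Given $(v,V)$, the vector $g_t+G_tv$ has law $\mathcal N(0,(1+\|v\|^2)I)$ and is independent of the restriction of $G_t$ to $V$. This proves (3) with
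$$\Theta_t=\frac{j+\Theta_{t+1}\,\chi^2_{n_t-j}}{n_t}.$$
By induction $\mathbb E\,\Theta_t=1$, and
$$\operatorname{Var}\Theta_t=\frac{n_t-j}{n_t^2}\big[(n_t-j+2)\operatorname{Var}\Theta_{t+1}+2\big]\le\frac{(n_t-j)(n_t+j)}{n_t^2\,(j-1)}\le\frac1{j-1}.$$
Set $\Theta=\Theta_1$. The right side of (3) for $t=1$ is the hull of $j$ draws from $\mathcal N(0,\Theta I_p)$, which gives the first assertion.

For the second, $\mathbb P(|\Theta-1|>R/\sqrt p)\le p/(R^2(j-1))$. On the complement, apply Lemma A.2 to $\sqrt\Theta\,g$. Let $p\to\infty$ and then $R\to\infty$. ∎

When $\Sigma=I_p$, (3) gives $v_j\overset d=\Pi(\mu+\sqrt{\Theta/j}\,g)$, where $\Pi$ is an independent uniform projector of rank $p-j+1$. We have $\operatorname{Var}\|\Pi\mu\|^2=O_r(1/p)$, $\|\Pi g\|^2\sim\chi^2_{p-j+1}$, and $\mathbb E|\Theta-1|\le2j^{-1/2}$ for all $j\ge1$. Therefore
$$\mathbb E\big|v_j^\top\mu-r(1-\tfrac jp)\big|\le C_rj^{-1/2},\qquad \mathbb E\big|\|v_j\|^2-(1-\tfrac jp)(r+\tfrac pj)\big|\le C_r\,p\,j^{-3/2}.\tag{4}$$
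This also gives the ridgeless accuracy stated in Section 4.2.

## C Random Matrix Analysis of the Optimal Learner

From now on $\Sigma=I_p$. We first perturb $k$ scalars to make the model rotation invariant in dimension $d=p+1$. We solve the perturbed model and then remove the perturbation by contiguity.

### C.1 A symmetry in one extra dimension

Let $\chi_t>0$ be independent of each other and of everything else, with $\chi_t^2\sim\chi^2_{n_t}$. Put $\xi_t=\chi_t/\sqrt{n_t}$ and $a=(\xi_1\cdots\xi_k)^2$. Define
$$\delta_*=\sum_{t=1}^k\frac{L_{t-1}g_t}{\sqrt{n_t}\,\xi_1\cdots\xi_t},\qquad \zeta=\frac{\chi_1g_1}{p},\qquad M=\begin{pmatrix}S&0\\0&0\end{pmatrix}+a\begin{pmatrix}\delta_*\\1\end{pmatrix}\begin{pmatrix}\delta_*\\1\end{pmatrix}^{\!\top}.$$
The matrix $M$ determines $(S,\delta_*,a)$. By (F1), each fixed moment of $\|M\|$, $\|\delta_*\|$ and $\|\zeta\|$ is bounded for large $p$. Moreover $a\to1$ and $\|\delta_*-\delta\|\to0$, with all moments. Let $e$ be the last basis vector of $\mathbb R^d$.

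**Lemma C.1 (Symmetry).** *There are independent standard $Z_t\in\mathbb R^{n_{t-1}\times n_t}$ such that*
$$M=\frac{Z_1\cdots Z_k(Z_1\cdots Z_k)^\top}{n_1\cdots n_k},$$
*and $\zeta$ consists of the first $p$ entries of $We$, where $W=Z_1Z_1^\top/p$. In particular, the law of $(W,M)$ is invariant under simultaneous orthogonal conjugation.*

*Proof.* Let $B_t=\begin{pmatrix}G_t&g_t\\0&\chi_t\end{pmatrix}$. Multiplying out gives
$$\frac{B_1\cdots B_k}{\sqrt{n_1\cdots n_k}}=\begin{pmatrix}L_k&\sqrt a\,\delta_*\\0&\sqrt a\end{pmatrix},$$
and this matrix times its transpose is $M$. Now $B_t$ has the law of a standard matrix rotated on the right so that its last row points along the last axis. So $B_tO_t$ is standard when $O_t$ is an independent Haar orthogonal matrix. Take $Z_t=O_{t-1}^\top B_tO_t$ with $O_0=I$. Each $Z_t$ is standard conditionally on all earlier $B$'s and $O$'s. Finally, the upper right block of $Z_1Z_1^\top=B_1B_1^\top$ is $\chi_1g_1$. ∎

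### C.2 The error of the mean along the spectrum

Call $f:[0,\infty)\to\mathbb R$ *admissible* if it is a continuous function of polynomial growth plus a multiple of $\mathbf 1_{\{0\}}$. These functions form an algebra, which contains $\omega$ by Lemma A.3.

**Lemma C.2 (Error spectrum).** *For admissible $f$, with convergence of all moments,*
$$\frac1p\operatorname{Tr}f(S)\to\int f\,d\sigma,\qquad \delta_*^\top f(S)\delta_*\to\int\frac f\omega\,d\sigma .$$
*The same holds with $\delta$ in place of $\delta_*$.*

*Proof.* By the moment bounds, convergence in probability suffices. The first limit follows from (F3) and $\operatorname{rank}S=\min(p,n_1-1,\dots,n_k-1)$.

For $\operatorname{Im}z>0$ put $F_p(z)=\delta_*^\top(S-z)^{-1}\delta_*$. The Sherman–Morrison formula gives
$$1+z\,e^\top(M-z)^{-1}e=\frac1{1-z\,(1/a+F_p(z))}.$$
By Lemma C.1, $e^\top(M-z)^{-1}e-\frac1d\operatorname{Tr}(M-z)^{-1}\to0$ in probability. By interlacing, the spectral law of $M$ tends to $\sigma$. So the left side tends to $\psi(z)$, and by (1),
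$$F_p(z)\to F(z)=\frac1z\Big(1-\frac1\psi\Big)-1=\prod_t(1-\eta_t\psi)^{-1}-1.\tag{5}$$
The spectral measure of $S$ at $\delta_*$ has bounded mass and support with probability tending to one. It therefore converges to the measure $\tau$ with Stieltjes transform $F$.

For $\lambda>0$, $F$ has continuous boundary values with $\operatorname{Im}F=\operatorname{Im}\psi/(\lambda|\psi|^2)$. As $z\to0$, $-zF(z)\to(1-\beta)/\beta$. Hence $d\tau=d\sigma/\omega$.

This settles continuous $f$, and also $f=\mathbf 1_{\{0\}}$ when $\beta=1$. If $\beta<1$, then $J=\min_tn_t$ for large $p$. The space $\hat\mu_k+\operatorname{range}S$ contains $H_J$ and has the same dimension, so the two coincide. By (3),
$$\delta^\top\mathbf 1_{\{0\}}(S)\,\delta=\operatorname{dist}(\mu,H_J)^2\overset d=\Theta\chi^2_{p-J+1}/J\to(1-\beta)/\beta .\qquad∎$$

### C.3 Conditional expectations are spectral filters

A learner might exploit the spectrum on scales finer than those seen by $\sigma$. The next lemma rules this out by a monotonicity argument.

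**Lemma C.3 (Polynomial approximation).** *For each $\epsilon_0>0$ there is a deterministic polynomial $P$ such that*
$$\limsup_p\ \tfrac1d\,\mathbb E\big\|\mathbb E[W\mid M]-P(M)\big\|_F^2\le\epsilon_0 .$$

*Proof.* **Reduction.** Write $M=Z_1K_0Z_1^\top$, where $K_0$ is independent of $Z_1$ and has rank $N=\min_{1\le t\le k}n_t$. Let the columns of $U$ be a uniformly random orthonormal basis of its range. Put $K=U^\top K_0U$ and $Z=Z_1U$.

Then $M=ZKZ^\top$, the matrix $Z$ is standard and independent of $K$, and $K\succ0$ has a conjugation-invariant law. Moreover
$$\mathbb E[W\mid M]=\bar W+\frac{n_1-N}{p}I,\qquad \bar W=\mathbb E[ZZ^\top/p\mid M].$$
The scalar converges, so it suffices to approximate $\bar W$.

**Monotonicity.** Let $X=ZK^{1/2}$, so that $M=XX^\top$ and $ZZ^\top=XK^{-1}X^\top$. Let $\lambda_i$ be the positive eigenvalues of $M$, with eigenvectors $o_i$. Express $K$ in a corresponding basis of right singular vectors of $X$. Its conditional law given $X$ is its prior law reweighted by
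$$(\det K)^{-d/2}\exp\Big(-\frac12\sum_i\lambda_it_i\Big),\qquad t_i=(K^{-1})_{ii}.$$
This law is invariant under conjugation by diagonal sign matrices. Hence
$$\mathbb E[ZZ^\top\mid X]=\sum_i\lambda_i\ell_i\,o_io_i^\top,$$
where $\ell_i=\mathbb E[t_i\mid X]$ depends only on the eigenvalues. These expectations are almost surely finite because $\mathbb E\|Z\|^2<\infty$.

Average over the transposition of coordinates $i$ and $j$. This expresses $\ell_i-\ell_j$ as the integral, against a positive measure, of
$$(t_i-t_j)\big(e^{-(\lambda_it_i+\lambda_jt_j)/2}-e^{-(\lambda_it_j+\lambda_jt_i)/2}\big).$$
The integrand is nonpositive when $\lambda_i\ge\lambda_j$. Thus $\bar W=h_p(M)$ for a random function $h_p\ge0$ with $h_p(0)=0$, such that $h_p(\lambda)/\lambda$ is nonincreasing on the positive spectrum.

**Compactness.** Let $\sigma_p$ be the spectral law of $M$. We have the following.

1. $\sigma_p\to\sigma$ in probability, and $\sigma_p(\{0\})\to\sigma(\{0\})$.
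2. For some constant $R$, both $\|M\|\le R$ and $\|\bar W\|\le R$ with probability tending to one. This follows from (F1) and $\|\bar W\|\le\mathbb E[\|W\|\mid M]$.
3. For each $j\ge0$, $\int\lambda^jh_p\,d\sigma_p$ tends in probability to a constant $m_j$. This follows by taking the conditional expectation of $\frac1d\operatorname{Tr}(WM^j)$ and using (F2).

Any subsequence has a further one along which these statements hold almost surely. Fix such an outcome. Extend $h_p(\lambda)/\lambda$ to $(0,\infty)$ by its value at the smallest eigenvalue $\ge\lambda$, and by $0$ above the spectrum. The extension is nonincreasing and at most $R/\lambda$.

By Helly's theorem, every subsequence of $(h_p)$ has a pointwise convergent subsequence, with some bounded limit $h$. By monotonicity, $h_p(\lambda_p)\to h(\lambda)$ whenever $\lambda_p\to\lambda>0$ and $h$ is continuous at $\lambda$. There are only countably many discontinuities, $\sigma$ has no positive atom, and the masses at $0$ converge. Therefore
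$$\int f(\lambda,h_p(\lambda))\,d\sigma_p\to\int f(\lambda,h(\lambda))\,d\sigma$$
for every continuous $f$. In particular $\int\lambda^jh\,d\sigma=m_j$ for all $j$. Since $\sigma$ has compact support, this determines $h$ in $L^2(\sigma)$, independently of the outcome and of the subsequences.

So for each polynomial $P$, we have $\frac1d\|\bar W-P(M)\|_F^2\to\int(h-P)^2d\sigma$ in probability, and in mean by uniform integrability. Polynomials are dense in $L^2(\sigma)$. ∎

**Lemma C.4 (Linearity).** $\ \mathbb E\big\|\mathbb E[\zeta\mid M]-\omega(S)\delta_*\big\|^2\to0$.

*Proof.* Take $P$ from Lemma C.3. The matrix $D=\mathbb E[W\mid M]-P(M)$ has a conjugation-invariant law, so $\mathbb E\|De\|^2=\frac1d\mathbb E\|D\|_F^2$. Next,
$$M\binom xc=\binom{Sx}0+a(\delta_*^\top x+c)\binom{\delta_*}1 .$$
By induction, the first $p$ entries of $P(M)e$ form a finite combination of the vectors $S^i\delta_*$. Its coefficients are polynomials in $a$ and the numbers $\delta_*^\top S^l\delta_*$. By Lemma C.2 they converge to constants, with all moments. Hence some deterministic polynomial $\tilde P$ satisfies
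$$\limsup_p\ \mathbb E\big\|\mathbb E[\zeta\mid M]-\tilde P(S)\delta_*\big\|^2\le\epsilon_0 .\tag{6}$$

Write $\delta_*=g_1/\chi_1+\delta'$, where $g_1$ is independent of $(\chi_1,S,\delta')$. For admissible $f$ this gives $\mathbb E[\zeta^\top f(S)\delta_*]=\frac1p\mathbb E\operatorname{Tr}f(S)$. Put $\Delta=\mathbb E[\zeta\mid M]-\omega(S)\delta_*$. By Lemma C.2,
$$\mathbb E[\Delta^\top f(S)\delta_*]\to\int f\,d\sigma-\int\frac{f\omega}{\omega}\,d\sigma=0 .$$
Taking $f=\tilde P-\omega$ yields
$$\mathbb E\|\Delta\|^2=\mathbb E\big[\Delta^\top\big(\mathbb E[\zeta\mid M]-\tilde P(S)\delta_*\big)\big]+o(1).$$
By Cauchy–Schwarz and (6), $\limsup\mathbb E\|\Delta\|^2\le\epsilon_0$. Since $\epsilon_0$ is arbitrary, the lemma follows. ∎

### C.4 Proof of Theorem 4.2

By Lemma A.1 we may assume that the learner sees only $\mathcal D$ and an independent random seed, which we include in $\mathcal D$. If $n=0$, omit $\bar u$ and $g_0$ below.

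Define a model $\mathbb P_*$ as follows. Draw $\mu_*\sim\mathcal N(0,\frac rpI_p)$ and a standard $g_0$, independently of the variables above. Set
$$\mathcal D=(\mu_*+\delta_*,\ S,\ \mu_*+g_0/\sqrt n),\qquad \mu=\sqrt r\,\mu_*/\|\mu_*\|.$$
Then $\|\mu-\mu_*\|\to0$ in probability. Let $w$ be computed from $\mathcal D$ by (2).

**Step 1: the error $\mu_*-w$ is small in every direction the learner can choose.** Put
$$A=\Big(\frac1r+\frac np\Big)I+\omega(S),\qquad T=\frac{\mu_*}r-\frac{\sqrt n}{p}g_0-\zeta .$$
Then $\|A^{-1}\|\le r$, and
$$A(\mu_*-w)=T+\big(\zeta-\omega(S)\delta_*\big).\tag{7}$$
Condition on all the underlying independent variables except $(\mu_*,g_0,g_1)$. Then $T$, $\mu_*$ and the two observed vectors are jointly Gaussian. The vector $T$ is centered and satisfies $\operatorname{Cov}(T,\mu_*)=I/p$. It is uncorrelated with both $\mu_*+g_1/\chi_1$ and $\mu_*+g_0/\sqrt n$. Consequently
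$$\mathbb E[T(\mu_*-w)^\top\mid\mathcal D]=I/p .$$
Let $\nu$ be a unit vector depending on $\mathcal D$. By (7),
$$\mathbb E\big[(\nu^\top(\mu_*-w))^2\big]\le\frac rp+\mathbb E\big[\nu^\top A^{-1}(\zeta-\omega(S)\delta_*)\cdot\nu^\top(\mu_*-w)\big].$$
In the last term, everything but $\zeta$ is a function of $M$, $\mu_*$, $g_0$ and the seed. The last three are jointly independent of $(\zeta,M)$, so we may replace $\zeta$ by $\mathbb E[\zeta\mid M]$. Since $\mathbb E\|\mu_*-w\|^2$ is bounded, Lemma C.4 shows that the term tends to zero uniformly in $\nu$. Choosing $\nu$ to be a top eigenvector of
$$\Omega=\mathbb E[(\mu_*-w)(\mu_*-w)^\top\mid\mathcal D]$$
gives $\mathbb E\|\Omega\|\to0$.

**Step 2: overlaps.** The vector $w$ is $(I-A^{-1}/r)\mu_*$ plus a vector of norm $O_{\mathbb P}(1)$. Both $A$ and that vector are independent of $\mu_*$. By Lemma C.2,
$$w^\top\mu_*\to r-\int\frac{d\sigma}{1/r+\kappa+\omega}=q .$$
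Step 1 gives $w^\top(\mu_*-w)\to0$, so $\|w\|^2\to q$.

Let $(\mu_*',\mu')$ be a conditionally independent copy of $(\mu_*,\mu)$ given $\mathcal D$. The conditional second moment of $(\mu_*-w)^\top(\mu_*'-w)$ is $\operatorname{Tr}\Omega^2\le\|\Omega\|\operatorname{Tr}\Omega$, which tends to zero in probability. Hence, in probability,
$$w^\top\mu,\quad w^\top\mu',\quad \mu^\top\mu',\quad\|w\|^2\ \longrightarrow\ q .\tag{8}$$
In particular, the accuracy of $w$ tends to $\Phi(\sqrt q)$ under $\mathbb P_*$.

**Step 3: arbitrary classifiers.** Work in $L^2$ of the standard Gaussian measure on $\mathbb R^p$. The functions $\Lambda_v(z)=\exp(v^\top z-\|v\|^2/2)$ satisfy $\langle\Lambda_v,\Lambda_{v'}\rangle=\exp(v^\top v')$. The odd part $\hat y_o$ of $\hat y$ has norm at most one, and
$$\mathrm{Acc}_v(\hat y)=\tfrac12+\tfrac12\langle\hat y_o,\Lambda_v\rangle .$$
Let $V=\Lambda_\mu-\Lambda_w$ and $V'=\Lambda_{\mu'}-\Lambda_w$. Bounding an operator norm by a Hilbert–Schmidt norm,
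$$\mathbb E[\langle\hat y_o,V\rangle^2\mid\mathcal D]\le\big\|\mathbb E[V\otimes V\mid\mathcal D]\big\|_{\rm HS}=\mathbb E[\langle V,V'\rangle^2\mid\mathcal D]^{1/2}.$$
By (8), $\langle V,V'\rangle\to0$ in probability. It is bounded on the $\mathcal D$-measurable event $\|w\|^2\le q+1$, whose probability tends to one. So
$$\mathrm{Acc}_\mu(\hat y)=\mathrm{Acc}_w(\hat y)+o_{\mathbb P}(1)\le\Phi(\|w\|)+o_{\mathbb P}(1)=\Phi(\sqrt q)+o_{\mathbb P}(1).$$
The inequality holds because $\Phi(\|w\|)$ is the Bayes accuracy when the mean is known to be $w$.

**Step 4: return to the true model.** Let $\mathbb P$ be the true model with $\mu$ uniform on the sphere. By Lemma A.1, $(\mu,\mathcal D)$ is a fixed function of $(\mu,G_1,\dots,G_k,g_0,\dots,g_k)$. Write $\mu_*=\xi_0\mu$. Under $\mathbb P_*$, the pair $(\mu,\mathcal D)$ is the same function with $g_t$ replaced by
$$g_0'=g_0+\sqrt n(\xi_0-1)\mu,\qquad g_1'=\frac{g_1}{\xi_1}+\sqrt{n_1}(\xi_0-1)\mu,\qquad g_t'=\frac{g_t}{\xi_1\cdots\xi_t}\quad(t\ge2).$$
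The $\xi_t$ are independent of $(\mu,G,g)$. By the central limit theorem, the event $\max_{0\le t\le k}|\xi_t-1|\le p^{-1/2}$ has probability bounded below. On this event, conditionally on $(\xi,\mu,G)$, Lemma A.2 applies to each $g_t'$, and the second moments multiply.

Therefore $\mathbb P(E)^2\le C\,\mathbb P_*(E)$ for every event $E$ determined by $(\mu,\mathcal D)$. The two conclusions about accuracy thus hold under $\mathbb P$. Finally, (2) is rotation equivariant, so the law of its accuracy is the same for every $\mu$ on the sphere. ∎

## D Distribution Shift and Label Noise

**Proof of Corollary 4.3.** At infinity, (1) gives $\psi=-1/z-(1+s)/z^2+O(z^{-3})$. In particular $\int\lambda\,d\sigma=1$. Substituting into (5) gives
$$\int\frac{d\sigma}{\omega}=s,\qquad\int\frac{\lambda\,d\sigma}{\omega}=s+\sum_{t<t'}\eta_t\eta_{t'} .$$
So $\omega$ is not $\sigma$-almost everywhere constant when $k\ge2$. The map $x\mapsto Q(1/x)$ is strictly convex, and Jensen's inequality gives $q>Q(1/s)$.

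If every generator uses $I_p$, then $\hat\mu_k\sim\mathcal N(\mu,\sum_tn_t^{-1}I_p)$ is sufficient for the last generation. This is a real sample of size $(\sum_t1/n_t)^{-1}$, up to rounding. By the case $k=1$, its optimal value is $Q(1/s)$.

For the upper bound, $g_1$ is independent of $(S,\delta-g_1/\sqrt{n_1})$. So $\mathbb E[\delta^\top f(S)\delta]\ge\mathbb E\operatorname{Tr}f(S)/n_1$ for every bounded continuous $f\ge0$. Lemma C.2 then gives $\omega\le1/\eta_1$ almost everywhere. By Lemma A.3, $\sigma$ is symmetric in the $\eta_t$. Hence
$$\omega\le1/\max_t\eta_t\qquad\sigma\text{-a.e.}\tag{9}$$
The strict upper bound follows because $\omega$ is not constant.

For $k=2$ and $\operatorname{Im}\psi>0$, the cubic (1) has roots $\psi,\bar\psi$ and a real root $x$. Their product is $\omega x=1/(\eta_1\eta_2)$. Substituting $x=1/(\eta_1\eta_2\omega)$ into (1) gives the stated equation. ∎

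**Proof of Corollary 4.4.** Flips and pruning are independent of the signed samples, and the retained number is $(\alpha+o_{\mathbb P}(1))m$. Condition on this number. A learner given the true labels can simulate the noisy ones, so Theorem 4.2(ii) gives the bound. If $\rho\varepsilon=0$, all retained labels are true.

In the remaining case we recover the labels from the features. The idea is that of clustering with a singular covariance (Zadik et al., 2022). The retained signed samples are independent draws from a nondegenerate Gaussian on an affine subspace of dimension $N-1$. By (3) and $N\le p$, this subspace almost surely misses the origin. So $u_1,\dots,u_N$ are linearly independent. Each further sample is $u_i=\sum_{l\le N}a_{il}u_l$, where $(a_{il})_l$ has a density on the hyperplane $\sum_la_{il}=1$.

Fix signs $\epsilon_i$. The point $\epsilon_iu_i$ lies in the affine hull of $\epsilon_1u_1,\dots,\epsilon_Nu_N$ if and only if
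$$\sum_{l:\ \epsilon_l\ne\epsilon_i}a_{il}=0 .$$
Almost surely this forces the index set to be empty. With probability tending to one, more than $N$ samples are retained. The true labeling and its negative are then the only ones whose signed samples lie in an affine subspace of dimension $N-1$.

Each retained label is right with probability $\phi(1-\varepsilon)/\alpha>1/2$. So a majority vote picks the true labeling with probability tending to one. Now apply Theorem 4.2(i). ∎

## E Many Generations: Proof of Theorem 4.6

**Part (i).** For $i\le j$ we have $v_i\in H_j$, and so $v_i^\top v_j=\|v_j\|^2$. Hence
$$w_\infty^\top\mu=\sum_j(c_j-c_{j-1})\,v_j^\top\mu,\qquad\|w_\infty\|^2=\sum_j(c_j^2-c_{j-1}^2)\,\|v_j\|^2 .$$
The $c_j$ are increasing. For $j<J$ we have $c_j-c_{j-1}\le C_rj/p^2$ and $c_j^2-c_{j-1}^2\le C_rj^3/p^4$. Also $c_J\le rJ/p$. Replacing each random term by its approximation in (4) therefore costs $O_r(p^{-1/2})$ in $L^1$.

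Put $b=J/p$. Summation by parts turns the two deterministic sums into
$$\frac rp\sum_{1\le j<J}c_j+r(1-b)c_J,\qquad \frac1p\sum_{1\le j<J}c_j^2\Big(r+\frac{p^2}{j(j+1)}\Big)+(1-b)\,c_J^2\Big(r+\frac1b\Big).$$
Replacing $j(j+1)$ by $j^2$ costs $O_r(1/p)$. Since $(Q(x)/r)^2(r+1/x)=Q(x)$, both expressions equal $q_\infty(b)+O_r(1/p)$.

**Part (ii).** Here $\sigma,\psi,\omega,\Gamma,\beta,s$ depend on $k$, with $\beta\downarrow b$ and $s\to\infty$. Let $\bar\eta=\sup_t\eta_t$.

*The imaginary part of $\psi$ vanishes.* For $\operatorname{Im}z>0$ we have $\operatorname{Im}\psi>0$. So every factor in
$$-z=(1/\psi-1)\prod_t(1-\eta_t\psi)$$
lies in the lower half-plane. Their principal arguments sum to $\arg(-z)$ near the negative axis, and hence everywhere by continuity. It follows that
$$\sum_t\frac{\eta_t\operatorname{Im}\psi}{|1-\eta_t\psi|}\le\sum_t|\arg(1-\eta_t\psi)|\le\pi .$$
Pass to the boundary and use (9). This gives $\operatorname{Im}\psi\le\pi(1+\sqrt{\bar\eta})/s$, $\sigma$-almost everywhere.

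*The mean of $\omega$.* We have $\operatorname{Im}(\psi^3)=\operatorname{Im}\psi\cdot(3|\psi|^2-4(\operatorname{Im}\psi)^2)$. Cauchy's formula for $\psi^3$, together with Lemma A.3, gives for $\gamma>0$
$$\psi(-\gamma)^3=\int\frac{\lambda}{\lambda+\gamma}\big(3\omega-4(\operatorname{Im}\psi)^2\big)\,d\sigma .$$
Letting $\gamma\to0$, and then $k\to\infty$,
$$\int_{\lambda>0}\omega\,d\sigma=\frac{\beta^3}3+\frac43\int(\operatorname{Im}\psi)^2d\sigma\ \longrightarrow\ \int_0^b\theta^2d\theta .\tag{10}$$

*The law of $\omega$.* Fix $0<\theta<\theta'<b$. If $\lambda>0$ and $|\psi(\lambda)|<\theta$, taking moduli in (1) gives $\lambda\ge\Gamma(|\psi|)>\Gamma(\theta)$. By Lemma A.3,
$$\theta'=\int\frac{\lambda\,d\sigma}{\lambda+\Gamma(\theta')}\ge\frac{\sigma(\lambda>\Gamma(\theta))}{1+\Gamma(\theta')/\Gamma(\theta)},\qquad\frac{\Gamma(\theta')}{\Gamma(\theta)}\le e^{-(\theta'-\theta)s}\to0 .$$
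Letting $\theta'\downarrow\theta$, we obtain $\liminf_k\sigma(\lambda>0,\ \omega\ge\theta^2)\ge b-\theta$. By Fatou's lemma, every continuous increasing $f$ with $f(0)=0$ satisfies
$$\liminf_k\int_{\lambda>0}f(\omega)\,d\sigma\ge\int_0^bf(\theta^2)\,d\theta .$$
Apply this to $Q(x)$ and to $r^2x-Q(x)$, which are both increasing. By (10), the sum of the two integrals converges to the sum of the two lower bounds. So each converges to its lower bound. Adding the contribution $(1-\beta)Q(\beta)$ of the atom proves $q\to q_\infty(b)$.

Finally, generation $k$ can be simulated from any earlier generation $k_0$. When $k\to\infty$ with $p$, Theorem 4.2(ii) therefore applies with each fixed $k_0$. Let $k_0\to\infty$. ∎
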